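# The order of the critical step size of proximal average incremental gradient descent with nonconvex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Cheung and Lou (2017) combine the proximal average with SAGA for convex composite penalties. For nonconvex penalties they switch to a method that stores one past iterate per sample, and suggest that this extra table is needed. We determine, up to absolute constant factors, the step sizes for which their first algorithm works without it. Consider $n$ losses with $L$-Lipschitz gradients, Lipschitz penalties, and an objective bounded below, and let all components be $\rho$-weakly convex. The critical constant step size has order $1/L$ for $\rho\le L/n$, order $(n^2L\rho\min\{L,\rho\})^{-1/3}$ for $L/n\le\rho\le nL$, and order $1/(nL)$ for $nL\le\rho\le\infty$. Below a small multiple of this value, the iterates are almost surely asymptotically stationary for the surrogate problem, with an explicit rate. For each step size above a large multiple, we construct a smooth coercive problem with convex losses, in at most three variables, whose objective tends to $+\infty$ along the iterates with probability at least $0.99$.

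**Keywords** Empirical risk minimization · Nonconvex penalty · Proximal average · SAGA · Divergence

## 1 Introduction

Regularized empirical risk minimization (ERM) often involves a penalty that is a sum of simple terms but has no simple proximal map. The proximal average (PA) replaces that map by the average of the component maps, which amounts to solving a nearby surrogate problem (Bauschke et al. 2008; Yu 2013). The technique also applies to nonconvex components (Zhong and Kwok 2014; Yu et al. 2015).

Cheung and Lou (2017) give two incremental PA methods. IncrePA-cvx uses the SAGA estimator (Defazio et al. 2014) and keeps a gradient table, which for linear models consists of $n$ scalars. IncrePA-ncvx follows Mairal (2015) and also keeps a variable table of $n$ vectors. It handles nonconvex penalties at every step size $\eta\le1/L$. The authors remark that the additional memory "seems indispensable", because the cheaper iteration does not minimize a majorant. This leaves open how much nonconvexity the cheaper iteration tolerates.

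Existing analyses give sufficient conditions. For smooth nonconvex sums, SAGA converges with $\eta$ of order $n^{-2/3}/L$ (Reddi et al. 2016a). With a convex nonsmooth penalty, Reddi et al. (2016b) use $\eta=1/(5nL)$ for a single-sample variant, and recover the $n^{2/3}$ complexity through minibatches. Small batches were later handled by other algorithms (Li and Li 2018; Pham et al. 2020). Cube-root complexities like those below appear as upper bounds in Allen-Zhu (2017), for a modified SVRG with an explicit stabilizing term. Variance reduction with nonconvex penalties is studied by Metel and Takeda (2019) and Driggs et al. (2021), and under restricted strong convexity by Qu et al. (2017). Oracle lower bounds, such as the $\sqrt n$ bound of Peng et al. (2026), limit all algorithms but do not tell when a particular iteration fails. We know of no earlier matching convergence and divergence conditions in terms of the nonconvexity of the penalty.

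We give such conditions. If $\rho$ is the weak convexity modulus, the critical step size is, up to absolute constants,

$$
\eta_*=\begin{cases}
1/L, & 0\le\rho\le L/n,\\
(n^2L\rho^2)^{-1/3}, & L/n\le\rho\le L,\\
(n^2L^2\rho)^{-1/3}, & L\le\rho\le nL,\\
1/(nL), & nL\le\rho\le\infty.
\end{cases}\tag{1}
$$

Thus the convex step size survives in the worst case only when $\rho=O(L/n)$. For unrestricted Lipschitz penalties a full factor $n$ is lost, even if all losses are convex and identical. The familiar value $n^{-2/3}/L$ is the single point $\rho=L$ on this curve.

Section 2 states the assumptions and Sect. 3 recalls the algorithm. Sections 4 and 5 present the convergence and divergence theorems, and Sect. 6 concludes. The theorems are proved in the Appendix.

## 2 Preliminaries

**Notation** The norm is Euclidean and $\partial$ is the Fréchet subdifferential. We write
$$M_h^\eta(x)=\min_z\Big\{h(z)+\tfrac1{2\eta}\|z-x\|^2\Big\},$$
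and $P_h^\eta(x)$ for a fixed choice of minimizer. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. The value $\rho=\infty$ imposes no condition. The letter $C$ denotes absolute constants that may change between occurrences.

The problem is

$$
\min_{x\in\mathbb R^d}F(x)=l(x)+r(x)=\frac1n\sum_{i=1}^nl_i(x)+\sum_{k=1}^K\alpha_kr_k(x),\qquad \alpha_k>0,\quad\sum_k\alpha_k=1 .
$$

**Assumption 1** Each $\nabla l_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 2** Each $r_k$ is $M_k$-Lipschitz, and $F$ is bounded below.

**Assumption 3** Each $l_i$ and each $r_k$ is $\rho$-weakly convex, where $\rho\in[0,\infty]$.

For example, an edge term of the MCP graph-guided fused lasso with concavity parameter $a$ is $(2/a)$-weakly convex. Capped-$\ell_1$ terms require $\rho=\infty$.

## 3 Overview of PA and the incremental iteration

### 3.1 Proximal average

Define

$$
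\hat r(x)=\inf\Big\{\sum_k\alpha_k\Big(r_k(x+d_k)+\frac{\|d_k\|^2}{2\eta}\Big):\ \sum_k\alpha_kd_k=0\Big\},\qquad \hat f=l+\hat r,
$$

and let $\bar M^2=\sum_k\alpha_kM_k^2$. The following facts are standard. We include the short argument to cover the nonconvex case.

**Lemma 1** *Under Assumptions 2 and 3, $\hat r$ is Lipschitz and $0\le r-\hat r\le\eta\bar M^2/2$. The point $\sum_k\alpha_kP^\eta_{r_k}(w)$ minimizes $\hat r+\frac1{2\eta}\|\cdot-w\|^2$. If $\eta\rho\le1$, then $\hat r$ is $\rho$-weakly convex.*

*Proof* Taking $d_k=0$ gives $\hat r\le r$. The inequality $-M_k\|d_k\|+\|d_k\|^2/(2\eta)\ge-\eta M_k^2/2$ gives the other bound. A finite-valued infimum of uniformly Lipschitz functions is Lipschitz.

For feasible $(d_k)$,
$$\sum_k\alpha_k\|x+d_k-w\|^2=\|x-w\|^2+\sum_k\alpha_k\|d_k\|^2.$$
Hence the proximal problem separates in the variables $x+d_k$, which proves the second claim. With $w=0$, the identity expresses $\hat r(x)+\frac\rho2\|x\|^2$ as the partial infimum of the jointly convex function
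$$\sum_k\alpha_k\Big[r_k(x+d_k)+\tfrac\rho2\|x+d_k\|^2+\tfrac12(\eta^{-1}-\rho)\|d_k\|^2\Big].\qquad\square$$

### 3.2 The iteration without a variable table

We study Algorithm 1 of Cheung and Lou (2017), which we call IncrePA. Set $\phi_i^0=x^0$, draw $i_t$ independently and uniformly from $\{1,\dots,n\}$, and compute

$$
G^t=\nabla l_{i_t}(x^t)-\nabla l_{i_t}(\phi_{i_t}^t)+\frac1n\sum_i\nabla l_i(\phi_i^t),\qquad
x^{t+1}=\sum_k\alpha_kP^\eta_{r_k}(x^t-\eta G^t).\tag{2}
$$

Then set $\phi_{i_t}^{t+1}=x^t$ and leave the other $\phi_i$ unchanged. Only the gradients $\nabla l_i(\phi_i^t)$ are stored. For $K=1$ this is proximal SAGA.

## 4 Convergence below the critical step size

### 4.1 Analysis of IncrePA

Let $\Delta=\hat f(x^0)-\inf\hat f$, which is finite by Lemma 1.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1–3, if $0<\eta\le c\eta_*$, then almost surely $\hat f(x^t)$ converges and $\operatorname{dist}(0,\partial\hat f(x^t))\to0$. Moreover:*

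*(a) If $\rho\ge nL$, then*
$$\sum_{t\ge1}\mathbb E\operatorname{dist}(0,\partial\hat f(x^t))^2\le130\Delta/\eta.$$

*(b) If $\rho<nL$ and $\bar\rho=\max\{\rho,L/n\}$, then*
$$\sum_{t\ge0}\mathbb E\big\|\nabla M_{\hat f}^{1/(4\bar\rho)}(x^t)\big\|^2\le32\Delta/\eta .$$

Part (a) follows from a standard descent argument, as in Reddi et al. (2016b). The new upper bound is part (b). Its stationarity measure is that of Davis and Drusvyatskiy (2019). If the envelope gradient at $x$ has norm at most $\epsilon$, then $x$ is within $\epsilon/(4\bar\rho)$ of a point with a subgradient of norm at most $\epsilon$.

### 4.2 Discussion

**Remark 1** A subgradient of norm $\epsilon$ bounds all unit directional derivatives below by $-\epsilon$. Theorem 1 therefore gives the asymptotic stationarity that Cheung and Lou obtain with the variable table. To guarantee surrogate error $\epsilon$, Lemma 1 already asks for $\eta\le2\epsilon/\bar M^2$. Once $\epsilon\le c\bar M^2\eta_*/2$, the table can be dropped with no further restriction on $\eta$.

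**Remark 2** Nonconvex smooth losses with a convex Lipschitz penalty satisfy Assumption 3 with $\rho=L$. Unmodified single-sample proximal SAGA then needs $O(n+n^{2/3}L\Delta/\epsilon^2)$ gradients to make the measure in (b) at most $\epsilon$ in root mean square, at a uniformly chosen iterate. The step size exceeds that of Reddi et al. (2016b) by a factor of order $n^{1/3}$. Their rate is stated for a different measure, the gradient mapping with parameter $\eta$.

## 5 Divergence above the critical step size

### 5.1 The matching example

**Theorem 2** *There is an absolute constant $C_*$ with the following property. Let $n,K\ge1$, $L>0$, $\rho\in[0,\infty]$ and $\eta\ge C_*\eta_*$. There are a problem in dimension $d\le3$ satisfying Assumptions 1–3 and a starting point such that:*

1. *Each loss is a nonnegative convex function of one coordinate. If $\rho\ge L$, all losses are identical.*
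2. *All $r_k$ equal one nonnegative function with Lipschitz gradient, and $\hat f=F$ is coercive.*
3. *With probability at least $0.99$, the iterates (2) satisfy $F(x^t)\to+\infty$ and $\inf_t\|\nabla F(x^t)\|>0$.*

### 5.2 Discussion

**Remark 3** Informally, the example works as follows. One coordinate slides downhill at nearly constant speed and drags the loss coordinate along. The table entries have random ages, so this motion produces gradient noise. A periodic potential converts the noise into steady uphill motion of a third coordinate. That coordinate in turn keeps pulling the first one.

Directed motion driven by noise is known in physics as a Brownian ratchet (Büttiker 1987; Reimann 2002). Noise-driven circulation in SGD is discussed by Chaudhari and Soatto (2018). Here the variance reduction mechanism generates the noise itself.

**Remark 4** If $C_*\eta_*\le\eta\le1/L$, IncrePA-ncvx is asymptotically stationary on our example by Theorem 3 of Cheung and Lou (2017). IncrePA diverges with the same step size and the same surrogate. This range of $\eta$ is nonempty once both $n$ and $n\rho/L$ exceed an absolute constant.

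**Remark 5** Theorem 2 concerns iteration (2) and is not a memory lower bound for all algorithms. The example depends on $\eta$, and $C_*$ is large and not optimized. The penalty is built for the purpose, so particular families such as MCP or capped-$\ell_1$ may allow larger steps.

## 6 Conclusion

Under Assumptions 1–3, formula (1) gives the worst-case critical step size of IncrePA up to absolute factors. Below it, the variable table is unnecessary for asymptotic stationarity. Above it, the iteration can climb forever on a smooth coercive objective with convex losses. The sharp constants and the thresholds for specific penalties remain open.

## Appendix: Proof of Theorems 1 and 2

Let $\mathbb E_t$ denote expectation conditional on everything before $i_t$ is drawn. Put
$$\xi^t=G^t-\nabla l(x^t),\qquad\delta^t=x^{t+1}-x^t,\qquad\sigma_t^2=\mathbb E_t\|\xi^t\|^2.$$
Then

$$
\mathbb E_t\xi^t=0,\qquad\sigma_t^2\le\frac1n\sum_i\|\nabla l_i(x^t)-\nabla l_i(\phi_i^t)\|^2.\tag{3}
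$$

Each iterate takes finitely many values, so all finite-time expectations exist.

### A. Proof of Theorem 1

Write $f=\hat f$. Fix $T$, let unmarked sums over time run over $0\le t<T$, and put $S=\sum\mathbb E\sigma_t^2$. We take $c\le1/16$. Since $\eta_*\le1/L$, we have $\eta L\le c$.

By Lemma 1,
$$\hat r(x^{t+1})+\langle G^t,\delta^t\rangle+\tfrac1{2\eta}\|\delta^t\|^2\le\hat r(x^t).$$
Add the smoothness inequality for $l$ and use $-\langle\xi^t,\delta^t\rangle\le\eta\|\xi^t\|^2+\|\delta^t\|^2/(4\eta)$. This gives

$$
f(x^{t+1})\le f(x^t)-\frac{\|\delta^t\|^2}{8\eta}+\eta\|\xi^t\|^2.\tag{4}
$$

Also $-G^t-\delta^t/\eta\in\partial\hat r(x^{t+1})$, so

$$
\operatorname{dist}(0,\partial f(x^{t+1}))\le2\|\delta^t\|/\eta+\|\xi^t\|.\tag{5}
$$

If $S$ is bounded uniformly in $T$, then $\sum_{t\ge0}\|\xi^t\|^2<\infty$ almost surely. The almost sure claims then follow from (4) and (5). We bound $S$ in both cases.

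#### A.1 The case $\rho\ge nL$

Let $D_t=\frac1n\sum_i\mathbb E\|x^t-\phi_i^t\|^2$, so that $D_0=0$. We have
$$x^{t+1}-\phi_i^{t+1}=\delta^t+\mathbf 1_{i\ne i_t}(x^t-\phi_i^t).$$
Young's inequality gives $D_{t+1}\le(1-\frac1{2n})D_t+3n\mathbb E\|\delta^t\|^2$. By (3) and $\eta nL\le1/16$,

$$
S\le6n^2L^2\sum\mathbb E\|\delta^t\|^2\le\frac1{16\eta^2}\sum\mathbb E\|\delta^t\|^2 .
$$

Summing (4) yields $\sum\mathbb E\|\delta^t\|^2\le16\eta\Delta$ and $S\le\Delta/\eta$. Now (5) proves (a).

#### A.2 The case $\rho<nL$

Replace $\rho$ by $\bar\rho$, which does not change $\eta_*$, and put $\nu=\min\{L,\rho\}$. By (1),

$$
\eta L\le c,\qquad\eta\rho\le c,\qquad\eta^3n^2L\rho\nu\le c^3.\tag{6}
$$

Each $l_i$ is $\nu$-weakly convex, and $f$ is $2\rho$-weakly convex. Let $e=M_f^{1/(4\rho)}$ and $\Pi=P_f^{1/(4\rho)}$, so that
$$\nabla e(x)=4\rho(x-\Pi x)\in\partial f(\Pi x).$$
Define

$$
\mathsf d(x,z)^2=\frac1n\sum_i\|\nabla l_i(x)-\nabla l_i(z)\|^2,\qquad B(z,x)=l(z)-l(x)-\langle\nabla l(x),z-x\rangle .
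$$

**Lemma 2** *For all $x,z$,*

$$
\mathsf d(x,z)^2\le8L\big(B(z,x)+\nu\|z-x\|^2\big),\qquad \mathsf d(\Pi x,\Pi z)^2\le32L\nu\|x-z\|^2 .
$$

*Furthermore, $\|x^0-\Pi x^0\|^2\le\Delta/(2\rho)$ and $\mathsf d(x^0,\Pi x^0)^2\le8L\nu\Delta/\rho$.*

*Proof* The function $l_i+\frac\nu2\|\cdot\|^2$ is convex with $2L$-Lipschitz gradient. Its squared gradient difference is therefore at most $4L$ times its Bregman divergence (Nesterov 2004, Theorem 2.1.5). Hence
$$\mathsf d(x,z)^2\le8L\big(B(z,x)+\tfrac\nu2\|z-x\|^2\big)+2\nu^2\|z-x\|^2,$$
which implies the first bound.

Put $h=\Pi x-\Pi z$. Weak monotonicity of $\partial f$ gives $\|h\|\le2\|x-z\|$. This proves the second bound when $\nu=L$. When $\nu=\rho$, weak monotonicity of $\partial\hat r$ gives
$$\langle\nabla l(\Pi x)-\nabla l(\Pi z),h\rangle\le4\rho\langle x-z,h\rangle-3\rho\|h\|^2.$$
Average the first bound over the two orders of its arguments. We obtain
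$$\mathsf d(\Pi x,\Pi z)^2\le16L\rho\langle x-z,h\rangle\le32L\rho\|x-z\|^2.$$

The third bound follows from $e(x^0)\le f(x^0)$, and it implies the fourth when $\nu=L$. When $\nu=\rho$, the subgradient inequality for $\hat r$ at $\Pi x^0$ gives
$$\Delta\ge f(x^0)-f(\Pi x^0)\ge B(x^0,\Pi x^0)+\tfrac72\rho\|x^0-\Pi x^0\|^2.$$
The first bound completes the proof. $\square$

**Lemma 3** *If $z$ is determined before $i_t$ is drawn, then*

$$
\begin{aligned}
\mathbb E_t\Big[2\eta\big(f(x^{t+1})-f(z)\big)+\tfrac14\|\delta^t\|^2&+(1-\eta\rho)\|x^{t+1}-z\|^2\Big]+\frac{\eta}{4L}\mathsf d(x^t,z)^2\\
&\le(1+2\eta\rho)\|x^t-z\|^2+2\eta^2\sigma_t^2 .
\end{aligned}
$$

*Proof* The proximal subproblem is $(\eta^{-1}-\rho)$-strongly convex, so

$$
\hat r(x^{t+1})+\langle G^t,x^{t+1}-z\rangle+\frac{\|\delta^t\|^2+(1-\eta\rho)\|x^{t+1}-z\|^2}{2\eta}\le\hat r(z)+\frac{\|x^t-z\|^2}{2\eta}.
$$

Add
$$l(x^{t+1})\le l(z)-B(z,x^t)+\langle\nabla l(x^t),x^{t+1}-z\rangle+\tfrac L2\|\delta^t\|^2.$$
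The term $\langle\xi^t,x^t-z\rangle$ has conditional mean zero, and $\langle\xi^t,\delta^t\rangle$ is bounded as in (4). Bound $B(z,x^t)$ below by Lemma 2 and multiply by $2\eta$. $\square$

Set $Q=\Delta/\rho+\eta^2S$. We show that $\eta^2S\le Q/2$.

**Step 1: descent of the envelope.** This step follows Davis and Drusvyatskiy (2019). Let $g_t=\mathbb E\|x^t-\Pi x^t\|^2$. Strong convexity of $f+2\rho\|\cdot-x^t\|^2$ gives

$$
f(x^{t+1})-f(\Pi x^t)\ge2\rho\|x^t-\Pi x^t\|^2-2\rho\|\delta^t\|^2+\rho\|x^{t+1}-\Pi x^t\|^2 .
$$

Lemma 3 with $z=\Pi x^t$ then yields
$$\mathbb E\|x^{t+1}-\Pi x^t\|^2\le(1-2\eta\rho)g_t+2\eta^2\mathbb E\sigma_t^2.$$
Since $e(x^{t+1})\le f(\Pi x^t)+2\rho\|x^{t+1}-\Pi x^t\|^2$, it follows that
$$\mathbb Ee(x^{t+1})\le\mathbb Ee(x^t)-4\eta\rho^2g_t+4\rho\eta^2\mathbb E\sigma_t^2.$$
Sum this inequality and use $\mathbb Ee(x^T)\ge\inf f+2\rho g_T$. Together with Lemma 2, this gives

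$$
\eta\rho\sum_{t=0}^Tg_t\le Q,\qquad g_0\le Q.\tag{7}
$$

**Step 2: a slowly changing reference point.** Let $\theta=10\eta\rho<1$ and $X^0=x^0$. Using independent coins, set $X^{t+1}=x^{t+1}$ with probability $\theta$, and $X^{t+1}=X^t$ otherwise. Put $Y^t=\Pi X^t$. This resembles the snapshot of loopless SVRG (Kovalev et al. 2020), but here it exists only in the analysis. Define

$$
\begin{aligned}
p_t&=\mathbb E\|X^t-Y^t\|^2,& q_t&=\mathbb E\|x^t-Y^t\|^2,\\
q_t'&=\mathbb E\|x^{t+1}-Y^t\|^2,& a_t&=\mathbb E\,\mathsf d(x^t,Y^t)^2 .
\end{aligned}
$$

Then $p_0=q_0=g_0$, and
$$p_{t+1}=(1-\theta)p_t+\theta g_{t+1},\qquad q_{t+1}=(1-\theta)q_t'+\theta g_{t+1}.$$
By (7),

$$
\theta\sum p_t\le11Q,\qquad\sum q_t\le(1-\theta)\sum q_t'+11Q.\tag{8}
$$

The subgradient inequality at $Y^t$ gives
$$f(x^{t+1})-f(Y^t)\ge-2\rho\|X^t-Y^t\|^2-3\rho\|x^{t+1}-Y^t\|^2.$$
Hence Lemma 3 with $z=Y^t$ yields

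$$
(1-7\eta\rho)q_t'+\frac\eta{4L}a_t\le(1+2\eta\rho)q_t+4\eta\rho p_t+2\eta^2\mathbb E\sigma_t^2 .
$$

Sum over $t$, insert (8), and use $(1+2\eta\rho)(1-\theta)\le1-8\eta\rho$. We obtain

$$
\theta\sum(p_t+q_t')\le CQ,\qquad\sum a_t\le CLQ/\eta.\tag{9}
$$

**Step 3: the gradient table.** Let
$$H_t=\frac1n\sum_i\mathbb E\|\nabla l_i(\phi_i^t)-\nabla l_i(Y^t)\|^2.$$
After the table is updated, but before the coin is tossed, this quantity equals $(1-\frac1n)H_t+a_t/n$. By Lemma 2,
$$\mathbb E\,\mathsf d(Y^t,\Pi x^{t+1})^2\le64L\nu(p_t+q_t').$$
When the reference point changes, apply Young's inequality with weights $1+\frac1{2n\theta}$ and $1+2n\theta$. Independence of the coin gives

$$
H_{t+1}\le\Big(1-\frac1{2n}\Big)H_t+\frac2na_t+64L\nu\,\theta(1+2n\theta)(p_t+q_t').
$$

Also $H_0\le8L\nu Q$ by Lemma 2, and $\mathbb E\sigma_t^2\le2a_t+2H_t$ by (3). Summing and using (9),

$$
\eta^2S\le C\big(\eta L+\eta^2nL\nu+\eta^3n^2L\rho\nu\big)Q .
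$$

Since $\nu\le\rho$, the middle term is at most the geometric mean of the other two. By (6), the right side is at most $Q/2$ for a small absolute $c$. Thus $\eta^2S\le\Delta/\rho$ and $Q\le2\Delta/\rho$. Now (7) gives $16\rho^2\sum g_t\le32\Delta/\eta$, which proves (b). $\square$

### B. Proof of Theorem 2

First suppose $\eta L\ge10$. Take $d=1$, $l_i(x)=Lx^2/2$, $r=0$ and $x^0=1$. Then $|x^1|\ge9$. If $t\ge1$ and $|x^t|\ge4\max_{j<t}|x^j|$, then
$$|x^{t+1}|\ge(\eta L/2-1)|x^t|\ge4|x^t|.$$
So every run diverges.

From now on $\eta L<10$. Multiplying all functions by $\eta$, we may construct the example for step size $1$, with smoothness bound $\eta L$ and weak convexity bound $\eta\rho$.

#### B.1 A ratchet potential

**Lemma 4** *There are smooth functions $V,W$ of $(u,y)\in\mathbb R^2$ and a constant $c_0>0$ such that:*

1. *All their partial derivatives of orders one to three are bounded.*
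2. *$V$ is $2\pi$-periodic in $u$, the function $V-2\log\cosh y$ is bounded, and $|V_y-2\tanh y|\le\frac12$.*
3. *$W\le3\max\{u,0\}+C$, and $yW_y\le0$ whenever $|y|\ge C$.*
4. *$\mathcal LW\ge c_0$ everywhere, where $\mathcal L\varphi=\varphi_{yy}-V_u\varphi_u-V_y\varphi_y$.*

*Proof* We use the perturbed test function method (Kushner 1984). Put $\tau=\tanh y$ and $\mathcal L_0=\partial_y^2-2\tau\partial_y$. For a polynomial $P(\tau)$,
$$\mathcal L_0P=\frac{d}{d\tau}\big[(1-\tau^2)^2P'(\tau)\big].$$
Suppose a polynomial vanishes at $\pm1$ and has mean zero on $[-1,1]$. Its primitive from $-1$ is then divisible by $(1-\tau^2)^2$. So it equals $\mathcal L_0P$ for a polynomial $P$ that depends linearly on it.

Let
$$\beta=\mathcal L_0\tau=-4\tau(1-\tau^2),\qquad\mu=\tfrac32(1-\tau^2),\qquad k(u)=e^{\sin2u}.$$
With $U$, $P$ and $\gamma$ to be chosen, set

$$
\begin{aligned}
V&=2\log\cosh y+\varepsilon\beta\sin u+\varepsilon^2\mu\,U(u),\\
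W&=\int_0^uk+\varepsilon\tau k\cos u+\varepsilon^2\Big(P(u,\tau)-\frac\gamma2\log\cosh y\Big).
\end{aligned}
$$

The terms of orders $1$ and $\varepsilon$ in $\mathcal LW$ vanish. Since $\mathcal L_0(-\frac12\log\cosh y)=1-\mu$, the coefficient of $\varepsilon^2$ equals $\gamma$ exactly when

$$
\mathcal L_0P=(\gamma+kU')\mu+\cos u\,(k\cos u)'\,\beta\tau+k\sin u\cos u\,\beta_y\tau_y.\tag{10}
$$

The right side is a polynomial in $\tau$ that vanishes at $\pm1$. The means of $\mu$ and $\beta\tau$ on $[-1,1]$ are $1$ and $-8/15$. Hence the right side has mean zero exactly when

$$
U'=\tfrac{16}{15}\cos2u\cos^2u-c_1\sin u\cos u-\gamma/k,
$$

where $c_1$ is $8/15$ plus the mean of $\beta_y\tau_y$. Over a period in $u$, the first two terms have means $4/15$ and $0$. So a unique $\gamma>0$ makes $U$ periodic. Equation (10) then has a polynomial solution with smooth periodic coefficients.

It follows that $\mathcal LW=\gamma\varepsilon^2+O(\varepsilon^3)$ uniformly. Moreover, $W_y=-\frac12\gamma\varepsilon^2\tau+O(1-\tau^2)$ and $0<k<3$. A small fixed $\varepsilon>0$ gives all four properties. $\square$

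#### B.2 The instance

Fix an absolute constant $g\in(0,1]$ with
$$2g\sup|W_u|\le c_0/2,\qquad g\le c_0/48.$$
We will choose a large integer $J$ and then a small $\vartheta>0$, both absolute. Constants in $C$ and $O(\cdot)$ depend on neither. The symbol $o(1)$ denotes a quantity bounded by a deterministic function of $(J,\vartheta)$ that tends to $0$ as $\vartheta\to0$ with $J$ fixed.

Put $\kappa=g/J$. Take $a,b>0$ and an integer $m\le n$, and write $p=m/n$ and $N=\kappa gnb$. We require

$$
ap\le b,\qquad p(2-p)a^2N^2=2b,\qquad\max\{b,\ aN,\ 1/N,\ 1/m\}\le\vartheta.\tag{11}
$$

These conditions are verified in B.4.

Let $\Lambda=J^2gnb$ and $R=2\kappa\Lambda=2J^2N$. Let $Z$ be the convolution of the triangle wave $\kappa\operatorname{dist}(w,2\Lambda\mathbb Z)$ with a fixed smooth probability density supported in $[-1,1]$. Then
$$|Z|\le R/2,\qquad|Z'|\le\kappa,\qquad|Z''|\le C,$$
and $Z'=(-1)^j\kappa$ on $I_j=[j\Lambda+1,(j+1)\Lambda-1]$.

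Let $H$ be the Huber function with $H(0)=0$ and $H'(s)=\max\{-R,\min\{s,R\}\}$. Fix a smooth convex $\psi$ with $\psi(z)=|z|$ for $|z|\ge1$. For $x=(u,s,w)$, define

$$
\begin{aligned}
l_i(x)&=aH(s)\,\mathbf 1_{i\le m},\\
\Gamma(s)&=ap\,H(\max\{|s|-R,0\}),\\
\Phi(x)&=V(u,s-Z(w))+2g\psi(u-w)+g\psi(w),\\
r_k=r&=b\Phi+\Gamma-l+\text{const}.
\end{aligned}
$$

The function $\Phi$ is coercive and Lipschitz, and $\Gamma-l$ is bounded and Lipschitz. So $r$ is Lipschitz, the constant can be chosen to make $r\ge0$, and $F=b\Phi+\Gamma+\text{const}$ is coercive.

Since $ap\le b$, the gradient $\nabla r$ is $C_1b$-Lipschitz for an absolute $C_1\ge1$. Take $\vartheta\le1/(2C_1)$. Then $r+\frac12\|\cdot\|^2$ is strongly convex, and Jensen's inequality gives $\hat r=r$. The next iterate is the unique solution of

$$
x^{t+1}+\nabla r(x^{t+1})=x^t-G^t.\tag{12}
$$

#### B.3 The dynamics

We first analyze the auxiliary process in which $\psi(z)$ is replaced by $z$, started at $(0,0,2)$. Equation (12) and the Lipschitz bound on $\nabla r$ still hold. Put $y^t=s^t-Z(w^t)$. The error $\xi^t$ has only an $s$-component, so we treat it as a scalar.

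For a process $z_t$, write
$$\operatorname{av}(z_t)=\limsup_{T\to\infty}\frac1T\sum_{t<T}z_t.$$
All statements about such averages hold almost surely. If $z_t$ is adapted with bounded increments, the martingale strong law gives

$$
\frac1T\Big(z_T-\sum_{t<T}\mathbb E_t[z_{t+1}-z_t]\Big)\to0.\tag{13}
$$

**Step 1: one iteration.** The $w$-component of (12) reads $w^{t+1}-w^t=b(g+Z'V_y)$, with derivatives evaluated at the new iterate. For large $J$,

$$
w^{t+1}-w^t=bg\big(1+O(1/J)\big)\in[bg/2,\,2bg].\tag{14}
$$

Let $\zeta_t=\xi^t+\Gamma'(s^t)$ and $\omega_t=\mathbb E_t\zeta_t^2/(2b)$. We have $|\xi^t|\le4aR$, $\sigma_t^2\le4pa^2R^2$ and $|\Gamma'|\le apR$. By (11),

$$
|\zeta_t|=o(1),\qquad\omega_t=\frac{\sigma_t^2+\Gamma'(s^t)^2}{2b}\le CJ^4.\tag{15}
$$

Equation (12) gives
$$\delta^t=-(0,\xi^t,0)-\nabla F(x^t)+O(b\|\delta^t\|).$$
Thus $\|\delta^t\|=o(1)$. With derivatives now evaluated at $(u^t,y^t)$,

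$$
\begin{aligned}
u^{t+1}-u^t&=-b(V_u+2g)+o(b),\\
y^{t+1}-y^t&=-\zeta_t-bV_y+O(b/J)+o(b).
\end{aligned}
$$

Let $\varphi(u,y)$ have derivatives of orders one to three bounded by an absolute constant, and put $\varphi^t=\varphi(u^t,y^t)$. By (15), $\mathbb E_t|\zeta_t|^3=o(b)$. Taylor's formula therefore gives

$$
\begin{aligned}
\mathbb E_t[\varphi^{t+1}-\varphi^t]={}&b\Big[\mathcal L\varphi+(\omega_t-1)\varphi_{yy}-2g\varphi_u+O(|\varphi_y|/J)+o(1)\Big]\\
&-\Gamma'(s^t)\varphi_y.
\end{aligned}\tag{16}
$$

Whenever $\Gamma'(s^t)\ne0$, it has the sign of $y^t$, and $|y^t|\ge R/2>\sqrt N$.

**Step 2: $y^t$ is rarely large.** Apply (16) to $\varphi=\sqrt{N+y^2}$. Here $\Gamma'\varphi_y\ge0$ and $\omega_t\varphi_{yy}\le CJ^4/\sqrt N=o(1)$. By property 2 of Lemma 4, for large $J$,

$$
\begin{aligned}
b^{-1}\mathbb E_t[\varphi^{t+1}-\varphi^t]&\le-|\varphi_y|\big(2|\tanh y^t|-1\big)+o(1)\\
&\le-\tfrac13\mathbf 1_{|y^t|>\sqrt N}+o(1).
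\end{aligned}
$$

The last inequality uses $|\varphi_y|\le N^{-1/2}$ for $|y|\le1$, the bound $2\tanh1-1>\frac12$, and $|\varphi_y|\ge2^{-1/2}$ for $|y|\ge\sqrt N$. Since $\varphi\ge0$, (13) implies

$$
\operatorname{av}\big(\mathbf 1_{|y^t|>\sqrt N}\big)=o(1).\tag{17}
$$

In particular, $\operatorname{av}(\Gamma'(s^t)^2)=o(b)$ by (15).

**Step 3: the table produces the required noise.** We claim that

$$
\operatorname{av}(|\omega_t-1|)\le CJ^{-1/4}+o(1).\tag{18}
$$

Define ages by $A_i^0=0$ and $A_i^{t+1}=1+\mathbf 1_{i\ne i_t}A_i^t$, so that $\phi_i^t=x^{t-A_i^t}$. Extend the index sequence to negative times. Once every index has been drawn, the ages agree with the stationary ergodic process $\min\{j\ge1:i_{t-j}=i\}$. Time averages of functions of the ages are therefore stationary expectations.

A stationary age is geometric, with mean $n$, second moment $2n^2-n$ and fourth moment at most $Cn^4$. For $i\ne i'$ and $0\le j\le j'$,

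$$
\Pr(A_i>j,\ A_{i'}>j')=(1-\tfrac2n)^j(1-\tfrac1n)^{j'-j}\le\Pr(A_i>j)\Pr(A_{i'}>j').
$$

Powers of an age are nonnegative combinations of these tail indicators. So powers of distinct ages have nonpositive covariance. For $k=1,2$, the mean $\bar A_k=\frac1m\sum_{i\le m}(A_i^t)^k$ thus has stationary variance at most $Cn^{2k}/m$.

Let $\bar\sigma_t^2$ be the variance of $\mathbf 1_{i\le m}\,aNA_i^t/n$ over a uniform index $i$. By (11) and the preceding moment bounds,

$$
\frac{\bar\sigma_t^2}{2b}=\frac{\bar A_2-p\bar A_1^2}{(2-p)n^2},\qquad\operatorname{av}\Big(\Big|\frac{\bar\sigma_t^2}{2b}-1\Big|\Big)\le\frac C{\sqrt m}=o(1).\tag{19}
$$

The true variance $\sigma_t^2$ is that of $\mathbf 1_{i\le m}\,aE_i^t$, where $E_i^t=H'(s^t)-H'(s^{t-A_i^t})$. Put $\tilde y^t=H'(s^t)-Z(w^t)$. Then

$$
E_i^t=Z(w^t)-Z(w^{t-A_i^t})+\tilde y^t-\tilde y^{t-A_i^t}.\tag{20}
$$

Since $|\tilde y^t|\le\min\{|y^t|,2R\}$, (17) gives
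$$\operatorname{av}((\tilde y^t)^2)\le N+4R^2o(1)=o(N^2).$$
The bounded process $z_t=(\tilde y^{t-A_i^t})^2$ has conditional increment $((\tilde y^t)^2-z_t)/n$. By (13), its average is also $o(N^2)$.

Call $t\ge Jn$ *regular* if $w^{t-Jn}$ and $w^t$ lie in the same interval $I_j$, and then set $\chi_t=(-1)^j$. At other times set $\chi_t=1$. By (14) and $gnb\ge1$, each multiple of $\Lambda$ causes at most $9Jn$ irregular times. Multiples of $\Lambda$ are passed at asymptotic rate at most $2/(J^2n)$. So irregular times have upper density at most $18/J$.

If $t$ is regular and $A_i^t\le Jn$, the difference of $Z$-values in (20) equals
$$\chi_t(NA_i^t/n)(1+O(1/J)).$$
At all times its absolute value is at most $2NA_i^t/n$. The times with $A_i^t>Jn$ have density at most $1/J$. Cauchy–Schwarz and the fourth moment bound now give

$$
\operatorname{av}\big((E_i^t-\chi_tNA_i^t/n)^2\big)\le N^2\big(CJ^{-1/2}+o(1)\big).
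$$

Standard deviation is a seminorm dominated by the $L^2$ norm, and $pa^2N^2\le2b$. Hence
$$\operatorname{av}((\sigma_t-\bar\sigma_t)^2)\le b(CJ^{-1/2}+o(1)).$$
By (19) and Cauchy–Schwarz,
$$\operatorname{av}(|\sigma_t^2-\bar\sigma_t^2|)\le b(CJ^{-1/4}+o(1)).$$
Combining this with (19) and $\operatorname{av}(\Gamma'(s^t)^2)=o(b)$ proves (18).

**Step 4: uphill motion.** Apply (16) to $W$. For small $\vartheta$, property 3 of Lemma 4 gives $\Gamma'W_y\le0$. Thus

$$
\mathbb E_t[W^{t+1}-W^t]\ge b\big(c_0/2-C|\omega_t-1|-C/J-o(1)\big).
$$

Fix $J$ large and then $\vartheta$ small. By (13) and (18), $\liminf W^t/t\ge bc_0/4$. Property 3 gives $\liminf u^t/t\ge bc_0/12$. On the other hand, (14) gives $\limsup w^t/t\le bc_0/24$. Therefore $u^t-w^t\to+\infty$ almost surely.

**Step 5: return to the coercive problem.** Increasing $u^0$ by $2\pi j$ increases every $u^t$ of the auxiliary process by $2\pi j$ and changes nothing else. Since $\inf_t(u^t-w^t)>-\infty$ almost surely, some integer $j$ gives
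$$\Pr(u^t-w^t\ge2\text{ for all }t)\ge0.99.$$
Also $w^t\ge2$ by (14).

On this event, the auxiliary iterates solve (12) for the original penalty. By uniqueness, they are the iterates of IncrePA. Along them,
$$F(x^t)\ge2bg(u^t-w^t)-\text{const}\to+\infty,\qquad|\partial_wF(x^t)|\ge bg/2.$$

#### B.4 Verification of the parameter conditions

It remains to satisfy (11) together with $a\le\eta L$ and $C_1b\le\eta\rho$. The constants $\kappa,g,\vartheta,C_1$ are now fixed. Let $C_*\ge10$, and put

$$
a_0=\eta L<10,\qquad b_0=\min\{\eta\rho,10\},\qquad\Theta(a,b)=n^2ab\min\{a,b\}.
$$

Since $\eta_*\ge1/(nL)$, we have $na_0\ge C_*$. Since $\eta_*\le\eta/C_*<1/L$, we have $\rho>L/n$.

If $\eta\rho\ge10$, then $\Theta(a_0,b_0)=10n^2a_0^2$. Otherwise $\rho<nL$ and $\Theta(a_0,b_0)=(\eta/\eta_*)^3$. In both cases $\Theta(a_0,b_0)\ge C_*^2$.

Let $q=\min\{1,b_0/a_0\}$ and $m=\lfloor nq\rfloor$. Note that $m=n$ when $\rho\ge L$, so the losses are then identical. We have

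$$
(nq)^2=\frac{\Theta(a_0,b_0)}{a_0^2\max\{a_0,b_0\}}\ge\frac{C_*^2}{1000}.
$$

For large $C_*$, it follows that $m\ge1/\vartheta$ and $q/2\le p\le q$.

Set $(a,b)=\lambda(a_0,b_0)$, so that $ap\le b$. The equality in (11) reads
$$p(2-p)n^2a^2b=2/(\kappa g)^2,$$
and it determines a unique $\lambda>0$. Its left side lies between $\Theta(a,b)/2$ and $2\Theta(a,b)$. Hence $1\le(\kappa g)^2\Theta(a,b)\le4$, and

$$
\lambda^3\le\frac4{(\kappa gC_*)^2},\qquad\max\{a,b\}\le10\lambda,
$$

$$
(aN)^2=(\kappa g)^2\Theta(a,b)\max\{a,b\}\le40\lambda,\qquad N^2\ge\frac{(\kappa g)^2\Theta(a,b)}a\ge\frac1{10\lambda}.
$$

A sufficiently large absolute $C_*$ therefore gives (11) and $\lambda\le1/C_1$. The latter implies $a\le\eta L$ and $C_1b\le\eta\rho$. Dividing all functions by $\eta$ completes the proof. $\square$

## References

Allen-Zhu, Z. (2017). Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. In *ICML*.

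Bauschke, H. H., Goebel, R., Lucet, Y., & Wang, X. (2008). The proximal average: Basic theory. *SIAM Journal on Optimization*, 19(2), 766–785.

Büttiker, M. (1987). Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 68, 161–167.

Chaudhari, P., & Soatto, S. (2018). Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. In *ICLR*.

Cheung, Y.-M., & Lou, J. (2017). Proximal average approximated incremental gradient descent for composite penalty regularized empirical risk minimization. *Machine Learning*, 106(4), 595–622.

Davis, D., & Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 207–239.

Defazio, A., Bach, F., & Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*.

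Driggs, D., Tang, J., Liang, J., Davies, M., & Schönlieb, C.-B. (2021). A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization. *SIAM Journal on Imaging Sciences*, 14(4).

Kovalev, D., Horváth, S., & Richtárik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*.

Kushner, H. J. (1984). *Approximation and weak convergence methods for random processes*. MIT Press.

Li, Z., & Li, J. (2018). A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. arXiv:1802.04477.

Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2), 829–855.

Metel, M. R., & Takeda, A. (2019). Stochastic proximal methods for non-smooth non-convex constrained sparse optimization. arXiv:1905.10188.

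Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Peng, Y., Tang, Z., & Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Pham, N. H., Nguyen, L. M., Phan, D. T., & Tran-Dinh, Q. (2020). ProxSARAH: An efficient algorithmic framework for stochastic composite nonconvex optimization. *Journal of Machine Learning Research*, 21. arXiv:1902.05679.

Qu, C., Li, Y., & Xu, H. (2017). SAGA and restricted strong convexity. arXiv preprint.

Reddi, S. J., Sra, S., Póczos, B., & Smola, A. (2016a). Fast incremental method for nonconvex optimization. arXiv:1603.06159.

Reddi, S. J., Sra, S., Póczos, B., & Smola, A. (2016b). Fast stochastic methods for nonsmooth nonconvex optimization. arXiv:1605.06900.

Reimann, P. (2002). Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361, 57–265.

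Yu, Y. (2013). Better approximation and faster algorithm using the proximal average. In *NIPS*.

Yu, Y., Zheng, X., Marchetti-Bowick, M., & Xing, E. P. (2015). Minimizing nonconvex non-separable functions. In *AISTATS*.

Zhong, W., & Kwok, J. (2014). Gradient descent with proximal average for nonconvex and composite regularization. In *AAAI*.
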